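# The Rate of Convergence of Shape-Constrained Density Estimation via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting the empirical measure onto the $\rho$-concave densities, in quadratic Wasserstein distance, gives a density estimator that needs no bandwidth, penalty or knowledge of the support. The rate at which this density converges has remained open, even on the line. We determine its worst-case $L^1$ risk, up to logarithms, in every dimension $d$, for population densities that are bounded above and below on an unknown convex support. With $N$ observations the rate is $N^{-2/(d+4)}$ for $d\le4$ and $N^{-1/d}$ for $d\ge4$. The estimator is therefore minimax optimal, up to logarithms, if and only if $d\le 4$.

For $d\ge2$ the upper bound holds for every $\rho$-concave density that fits the sample as well as the population density does. Under a mild extra condition on the population density, it also covers constraints that are too weak for maximum likelihood.

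## 1 Introduction

Since Grenander (1956), much of the appeal of shape constraints has been that they can replace tuning parameters. The best understood multivariate example is the log-concave maximum likelihood estimator. For $d\ge2$ its Hellinger rate is $N^{-1/(d+1)}$, which is optimal up to logarithms (Kim and Samworth, 2016; Kur, Dagan, and Rakhlin, 2019). In $L^1$, the last authors show that the minimax rate is $N^{-2/(d+4)}$ up to logarithms, but they attain it with a different estimator. Likelihood also limits the choice of constraint. Koenker and Mizera (2010) propose the weaker requirement that $f^\rho$ be convex for some $\rho<0$, and for $\rho<-1$ the likelihood has no maximizer (Doss and Wellner, 2016).

Cumings-Menon (2017) proposed minimizing a transport cost instead. His estimator has a kernel bandwidth $\sigma$ and an entropic penalty $\gamma$, and its rates come from this smoothing. When $\gamma=\sigma=0$, so that only the shape constraint regularizes, his Theorem 3 gives consistency for positive densities on a bounded domain, with no rate. This case is a minimum Kantorovich estimator in the sense of Bassetti, Bodini, and Regazzini (2006). Matsuda and Wong (2026) describe its structure and bound its Wasserstein risk for univariate log-concave densities. They leave open both the convergence of the density and the multivariate theory.

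This paper settles whether the constraint alone is enough for optimal density estimation. The difficulty is that the empirical measure is at Wasserstein distance of order at least $N^{-1/d}$ from every bounded density. The triangle inequality gives nothing better for the projection. Converting such a weak bound into an $L^1$ bound, as in Meckes and Meckes (2014), loses a further power.

Fix $\rho\le0$ and $\Lambda\ge2d$. Let $\mathcal K_\rho$ be the set of densities $f$ on $\mathbb R^d$ such that $\{f>0\}$ is convex and $f^\rho$ is convex on it, with $-\log f$ in place of $f^\rho$ when $\rho=0$. Let $\mathcal P$ consist of those $\mu\in\mathcal K_\rho$ whose support $\mathcal A$ has diameter at most $\Lambda$ and which satisfy $\Lambda^{-1}\le\mu\le\Lambda$ on $\mathcal A$. When $\rho\le-1/d$, we also require $\mu$ to be log-concave or $\Lambda$-Lipschitz on $\mathcal A$.

Let $\mu_N$ be the empirical measure of i.i.d. draws $z_1,\dots,z_N$ from $\mu\in\mathcal P$, and let $W_0$ be the squared quadratic Wasserstein distance. The estimator $\hat f$ solves

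$$\min_{f\in\mathcal K_\rho}W_0(f,\mu_N).\tag{1}$$

For $d\ge2$ we allow any measurable choice whose objective is within $1/N$ of the infimum. For $d=1$ we assume $\rho>-1$ and take the unique minimizer. The estimator uses neither $\Lambda$ nor $\mathcal A$. With

$$\delta_N:=\max\{N^{-2/(d+4)},\,N^{-1/d}\},$$

our main result is that, in every dimension,

$$c\,\delta_N(\log N)^{-8d-1}\le\sup_{\mu\in\mathcal P}\mathbb E\|\hat f-\mu\|_1\le C\,\delta_N(\log N)^7.\tag{2}$$

The minimax rate over $\mathcal P$ is $N^{-2/(d+4)}$. Thus (1) is optimal up to logarithms for $d\le4$ and polynomially suboptimal for $d\ge5$. For every $d\ge3$, $\delta_N$ is polynomially smaller than the $L^1$ bound implied by the Hellinger rate of maximum likelihood, although that bound holds over all log-concave densities. A lower bound on the density is a common assumption in statistical optimal transport (Niles-Weed and Berthet, 2022), and we do not remove it.

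The multivariate proof builds on the linearization of random matching proposed by Caracciolo et al. (2014) and developed by Ambrosio, Stra, and Trevisan (2019) and Goldman, Huesmann, and Otto (2021). See González-Sanz, Mordant, and Sheng (2026) for recent work on empirical potentials. We need estimates that are uniform up to an arbitrary convex boundary, and we prove them directly.

The next section contains these estimates. The third section proves the upper bound in (2) for $d\ge2$ and the lower bound for $d\ge5$. The fourth section treats $d=1$, which needs a different argument. The appendix records the minimax rate, which supplies the lower bound for $d\le4$.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d,\rho,\Lambda$, and $N$ exceeds such a constant. We write $L:=\log N$, $B(x,r):=\{y\in\mathcal A:|y-x|<r\}$ and $\tau(x):=\operatorname{dist}(x,\partial\mathcal A)$. We fix a smooth even probability density $\kappa$ that is positive exactly on the open unit ball, and set $\kappa_r:=r^{-d}\kappa(\cdot/r)$. Densities are identified with their measures.

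## 2 Optimal Transport

In this section $d\ge2$. The set $\mathcal A$ contains a ball of radius $c$. Hence, for $x\in\mathcal A$ and $r\lesssim1$, the convex set $B(x,r)$ contains a ball of radius $cr$. The Sobolev and Poincaré inequalities hold on it with uniform constants and the usual scaling, and

$$|B(x,r)\cap\{\tau\le t\}|\lesssim t\,r^{d-1}.\tag{3}$$

The superlevel sets of $\mu$ are convex, so by the coarea formula $\mu$ has total variation at most $C$ on $\mathbb R^d$.

For weights $w\in\mathbb R^N$, let $\varphi_w(x):=\min_i\{|x-z_i|^2/2-w_i\}$. Kantorovich duality (Villani, 2003) gives, for every probability measure $\nu$,

$$\tfrac12W_0(\nu,\mu_N)\ge\int\varphi_w\,d\nu+\frac1N\sum_iw_i.\tag{4}$$

Fix weights that give equality at $\nu=\mu$, and write $\varphi:=\varphi_w$. The optimal map from $\mu$ to $\mu_N$ is $S(x):=x-\nabla\varphi(x)$. It is monotone, and it sends almost every $x$ to the minimizing datapoint. Put

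$$M:=\operatorname*{ess\,sup}_{\mathcal A}|\nabla\varphi|,\qquad \mathcal E(s):=\sup_{x\in\mathcal A}s^{-d}\int_{B(x,s)}|\nabla\varphi|^2.$$

By covering, $\mathcal E(s')\lesssim\mathcal E(s)$ for $s'\ge s$.

For $x\in\mathcal A$ and $r\le1$, a *bump at $(x,r)$* is a smooth function $b$, supported within distance $2r$ of $x$, with $\int b\mu=0$, $|b|\lesssim r^{-d}$ and $|\nabla b|\lesssim r^{-d-1}$. Let $\omega(t):=t\log(e/t)$ for $t\le1$ and $\omega(t):=1$ otherwise. The first lemma is a weighted form of the gradient bound for Neumann problems on convex domains; compare Maz'ya (2009).

**Lemma 1:** *Let $b$ be a bump at $(x,r)$ and $R_y:=r+|y-x|$. There is a Lipschitz function $u$ on $\mathcal A$ such that $\int\nabla u\cdot\nabla\zeta\,\mu=\int b\zeta\mu$ for all Lipschitz $\zeta$. At interior points with $|y-y'|\le m\le r$ it satisfies*

$$|\nabla u(y)|\lesssim rR_y^{-d},\qquad|\nabla u(y')-\nabla u(y)|\lesssim rR_y^{-d}\,\omega\Big(\frac{m}{\min\{\tau(y),R_y\}}\Big).\tag{5}$$

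*Proof:* Suppose first that $\mathcal A$ and $\mu=e^{-V}$ are smooth. Let $\mathcal L:=\Delta-\nabla V\cdot\nabla$, and solve $\mathcal Lu=-b$ with Neumann boundary conditions. The shape constraint says $\nabla^2V\ge\rho\,\nabla V\nabla V^T$, so Bochner's identity gives

$$\tfrac12\mathcal L|\nabla u|^2\ge|\nabla^2u|^2+\rho(\nabla V\cdot\nabla u)^2-\nabla u\cdot\nabla b.$$

Here $|\nabla^2u|^2\ge(\Delta u)^2/d$ and $\nabla V\cdot\nabla u=\Delta u+b$. If $\rho>-1/d$, the first two terms on the right therefore sum to at least $-Cb^2$. If $\mu$ is log-concave, we may take $\rho=0$ in this display. If $\mu$ is $\Lambda$-Lipschitz, the two terms sum to at least $-C|\nabla u|^2$.

In each case, on a set $B(y,s)$ with $s\le\Lambda$, the function

$$Z:=|\nabla u|^2+\sup_{B(y,s)}\big(s^2b^2+s^4|\nabla b|^2\big)$$

satisfies $\mathcal LZ\ge-Cs^{-2}Z$. Its outward normal derivative on $\partial\mathcal A$ is $-2\,\mathrm{II}(\nabla u,\nabla u)$, which is nonpositive by convexity. Moser iteration, which uses only $\mu\asymp1$ and the Sobolev inequality, yields

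$$\sup_{B(y,s/2)}Z\lesssim s^{-d}\int_{B(y,s)}Z.\tag{6}$$

Testing the equation with $u$ and applying the Poincaré inequality on $B(x,2r)$ gives $\|\nabla u\|_2\lesssim r^{1-d/2}$. Taking $s=r$ in (6) shows that $|\nabla u|\lesssim r^{1-d}$ everywhere.

Now let $R:=|y-x|\ge8r$. For a smooth field $F$ supported in the interior of $B(y,R/2)$, let $v$ solve $\int\nabla v\cdot\nabla\zeta\,\mu=\int F\cdot\nabla\zeta\,\mu$ for all $\zeta$. Then $\|\nabla v\|_2\lesssim\|F\|_2$, and $\mathcal Lv=0$ on $B(x,R/2)$. Applied to $v$, (6) gives $|\nabla v|\lesssim R^{-d/2}\|F\|_2$ on $B(x,2r)$. Since $\int b\mu=0$,

$$\int F\cdot\nabla u\,\mu=\int bv\mu\lesssim rR^{-d/2}\|F\|_2.$$

Thus $\|\nabla u\|_{L^2(B(y,R/2))}\lesssim rR^{-d/2}$, and (6) proves the first bound in (5).

A bounded convex function has gradient $O(1/\tau)$, so $|\nabla V|\lesssim1/\tau$. With $s:=\min\{\tau(y),R_y\}$, we get $|\Delta u|\lesssim rR_y^{-d}/s$ on $B(y,s/2)$. If $m\le s/4$, the second bound is the interior log-Lipschitz gradient estimate for Poisson's equation (Gilbarg and Trudinger, 2001, Theorem 3.9). Otherwise it follows from the first bound, because $R_{y'}\asymp R_y$.

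In general, exhaust the interior of $\mathcal A$ by smooth convex bodies and mollify $\mu^\rho$, or $\log\mu$ in the log-concave case. Subtract from $b$ the small multiple of $\kappa_r(\cdot-x)$ that restores mean zero. The bounds are uniform, so a subsequence of the solutions converges locally in $C^1$, up to constants. The equation passes to the limit by dominated convergence. □

Taking $\zeta=\varphi$ and expanding $u(S(y))$ about $y$ gives

$$\int b\varphi\mu=-\int u\,d(\mu_N-\mu)+\mathrm{Rem},\qquad\mathrm{Rem}:=\int\big[u\circ S-u-\nabla u\cdot(S-\mathrm{id})\big]\mu.\tag{7}$$

Suppose $M\le m\le r\le R$. By (3), the function $\omega(m/\min\{\tau,R\})$ has mean square $O(m/R)$ on $B(x,R)$, and mean $O((m/R)\log^2(eR/m))$. Applying (5) and summing over dyadic $R$, we obtain

$$|\mathrm{Rem}|\lesssim\min\big\{(mr\,\mathcal E(r))^{1/2},\ m^2\log^2(e/m)\big\}.\tag{8}$$

We use this through the local averages $A_r\varphi:=\kappa_r*(\varphi\mu)/(\kappa_r*\mu)$. Since $\kappa_r*\mu\asymp1$ on $\mathcal A$, each of

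$$A_r\varphi(x)-A_{2r}\varphi(x),\qquad r\,\partial_jA_r\varphi(x),\qquad r^2\partial_j\partial_kA_r\varphi(x)\tag{9}$$

equals $\int b\varphi\mu$ for a bump at $(x,r)$ that does not depend on the data.

**Lemma 2:** *If some coupling of $\mu$ and $\mu_N$ moves no point farther than $h\le c$, then $M\lesssim h\log(1/h)$.*

*Proof:* We may assume $M\ge h$. We start with the monotonicity argument of Bouchitté, Jimenez, and Rajesh (2007). Choose $x$ with $t:=|S(x)-x|\in[M/2,M]$, and let $p$ be the midpoint of $x$ and $S(x)$. For $y\in B(p,t/8)$,

$$(S(y)-y)\cdot(y-x)\ge(S(x)-y)\cdot(y-x)=t^2/4-|y-p|^2\ge t^2/5.$$

Hence $|\nabla\varphi(y)|\ge t/5$, and

$$M^{d+2}\lesssim\int_{B(p,M)}|\nabla\varphi|^2.\tag{10}$$

In particular $M^{d+2}\lesssim h^2$, so $M$ is small. Take $M\le r\le\ell/2$, where the ratios $r/M$ and $\ell/r$ are large constants chosen below.

Let $Y$ and $Y'$ both have law $\mu$, with $|Y'-S(Y)|\le h$. The definition of $\varphi$ gives

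$$|\nabla\varphi(Y)|^2\le h^2+2(\varphi(Y)-\varphi(Y')).$$

Fix $x\in\mathcal A$ and a $1/\ell$-Lipschitz cutoff $\chi$ that equals one on $B(x,\ell)$ and zero outside $B(x,2\ell)$. With $\alpha:=A_r\varphi(x)$, equality of the two laws gives

$$\mathbb E\big[\chi(Y)(\varphi(Y)-\varphi(Y'))\big]=\mathbb E\big[(\chi(Y')-\chi(Y))(\varphi(Y')-\alpha)\big].$$

The last integrand vanishes unless $Y,Y'\in B(x,3\ell)$, and $|Y-Y'|\le|\nabla\varphi(Y)|+h$. The Poincaré inequality on balls of radius $2r$ gives $\int_{B(x,3\ell)}|\varphi-A_r\varphi|^2\lesssim r^2\ell^d\mathcal E(\ell)$. By the Cauchy–Schwarz inequality,

$$\mathcal E(\ell)\lesssim h^2+\big(\mathcal E(\ell)^{1/2}+h\big)\Big(\frac r\ell\,\mathcal E(\ell)^{1/2}+\sup_{\mathcal A}|\nabla A_r\varphi|\Big).$$

For a bump at scale $r$, the assumed coupling and (5) give $|\int u\,d(\mu_N-\mu)|\lesssim hr\log(1/h)$. Also $\mathcal E(r)\le(\ell/r)^d\mathcal E(\ell)$. So (7)–(9), with $m=M$, yield

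$$\sup_{\mathcal A}|\nabla A_r\varphi|\lesssim h\log(1/h)+(M/r)^{1/2}(\ell/r)^{d/2}\mathcal E(\ell)^{1/2}.$$

Choose $\ell/r$ large and then $r/M$ large. Absorbing terms gives $\mathcal E(\ell)\lesssim h^2\log^2(1/h)$. Since $\ell\asymp M$, (10) gives $M^2\lesssim\mathcal E(\ell)$. □

From now on, let $m:=C_0N^{-1/d}L^2$ for a large constant $C_0$, and let $\varepsilon:=\delta_NL^6$.

**Lemma 3:** *With probability at least $1-CN^{-2}$, we have $M\le m\le\varepsilon$, and there is a smooth function $a$ such that, on $\mathcal A$,*

$$|\varphi-a|\le\varepsilon^2,\qquad|\nabla a|\le\varepsilon^{3/2},\qquad|\nabla^2a|\lesssim\varepsilon.$$

*If $d\ge4$, then on the same event $\operatorname{osc}_{\mathcal A}\varphi\lesssim N^{-2/d}L^7$.*

*Proof:* Consider a density bounded above and below on a cube. By García Trillos and Slepčev (2015, Theorem 1.1), outside an event of probability $O(N^{-2})$ it can be coupled with its empirical measure so that no point moves farther than $CN^{-1/d}L^{3/4}$. A radial bi-Lipschitz map transfers this to $\mathcal A$ with uniform constants. Lemma 2, with $h=N^{-1/d}L$, gives $M\le m$.

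Let $u$ correspond to a bump at scale $r\ge m$. Integrating (5) along segments gives $\operatorname{osc}u\lesssim r^{2-d}$. The Sobolev–Poincaré inequality gives

$$\operatorname{Var}_\mu(u)^{1/2}\lesssim\|\nabla u\|_{2d/(d+2)}\lesssim r^{2-d/2}L.$$

Apply Bernstein's inequality in (7), with a union bound over $r=2^jm\le1$ and a $1/N$-net of $\mathcal A$. Together with (8), this bounds every quantity in (9) in absolute value by

$$C\big(L^2r^2(Nr^d)^{-1/2}+N^{-2/d}L^6\big).\tag{11}$$

These quantities are $C$-Lipschitz in $x$, so the bound extends from the net to $\mathcal A$.

For $r\le\delta_N^{1/2}$, (11) is at most $C\delta_N^2L^6$. Indeed, its first term is largest at $r=\delta_N^{1/2}$ when $d\le4$, and at $r=m$ when $d\ge4$. Take $a:=A_r\varphi$ with $r=2^jm\in(\delta_N^{1/2}/2,\delta_N^{1/2}]$. The derivative bounds follow. Since $|\varphi-A_m\varphi|\le m^2$, summing over $O(L)$ scales gives $|\varphi-a|\lesssim\delta_N^2L^7=o(\varepsilon^2)$.

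When $d\ge4$, (11) is at most $CN^{-2/d}L^6$ at every scale. Continuing the sum to $r\asymp1$ proves the last claim. □

## 3 Shape-Constrained Density Estimation

Write $\mathcal D(f):=W_0(f,\mu_N)-W_0(\mu,\mu_N)$, so that $\mathcal D(\hat f)\le1/N$. Let $f^\flat$ be the image of $f$ under the nearest-point map onto $\mathcal A$. The data lie in the convex set $\mathcal A$, and the map fixes $\mu$. Therefore

$$W_0(f,\mu_N)\ge W_0(f^\flat,\mu_N)+\int\operatorname{dist}(\cdot,\mathcal A)^2f,\qquad|f^\flat-\mu|(\mathcal A)\le\|f-\mu\|_1.\tag{12}$$

The next lemma makes no assumption on the shape of $f$. It perturbs the optimal dual weights, so that the cost of transporting $\mu$ to the sample cancels exactly.

**Lemma 4:** *Let $d\ge2$ and suppose the event of Lemma 3 holds. Let $g$ be smooth with $|\nabla g|\le\varepsilon$, and put $D_g(x):=\sup_{B(x,8\varepsilon)}|\nabla^2g|$. Then every density $f$ satisfies*

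$$\int g\,d(\mu-f^\flat)+\frac12\int\operatorname{dist}(\cdot,\mathcal A)^2f\le\frac{\mathcal D(f)}2+15\varepsilon^2\|f-\mu\|_1+C\varepsilon^3+C\int_{\mathcal A}\big(|\nabla g|^2+\varepsilon^2D_g\big).$$

*Proof:* The function $u:=a+g$ is $2\varepsilon$-Lipschitz on $\mathcal A$. Let $\tilde\varphi$ and $\tilde S$ be the potential and the minimizing map for the weights $w_i+u(z_i)$. Put $\theta:=\varphi-\tilde\varphi$. Comparing the two minima gives, almost everywhere on $\mathcal A$,

$$u\circ S\le\theta\le u\circ\tilde S,\qquad\nabla\theta=\tilde S-S.$$

Let $z_j=\tilde S(x)$ and $t:=|x-z_j|$. Choose $y\in\mathcal A$ with $S(y)=z_j$ and $|y-z_j|\le\varepsilon$. Then $w_j\le\varepsilon^2/2-\varphi(y)$, so

$$t^2/2\le w_j+\varphi(x)+u(z_j)-u(S(x))\le\varepsilon^2/2+3\varepsilon(t+\varepsilon).$$

Hence $t\le7\varepsilon$, and consequently $|\theta-u|\le14\varepsilon^2$ on $\mathcal A$.

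Apply (4) to $f^\flat$ with the new weights, and subtract the equality for $\mu$:

$$\tfrac12\big(W_0(f^\flat,\mu_N)-W_0(\mu,\mu_N)\big)\ge\int(\varphi-\theta)\,d(f^\flat-\mu)-\int(\theta-u\circ S)\mu.$$

Since $|\varphi-\theta+g|\le15\varepsilon^2$, the first integral is at least $\int g\,d(\mu-f^\flat)-15\varepsilon^2\|f-\mu\|_1$. For the second, Taylor's formula gives

$$\theta-u\circ S\le u\circ\tilde S-u\circ S\le|\nabla u|^2+\nabla u\cdot\nabla(\theta-u)+C\varepsilon^2D_u.$$

We integrate the middle term by parts on $\mathbb R^d$. The bound on the total variation of $\mu$, which includes its jump at $\partial\mathcal A$, gives

$$\int\nabla u\cdot\nabla(\theta-u)\,\mu\lesssim\varepsilon^2\Big(\varepsilon+\int_{\mathcal A}|\nabla^2u|\Big).$$

The bounds on $a$ and (12) complete the proof. □

The shape constraint enters only through the following lemma, which also holds for $d=1$. It shows that an $L^1$ error is detected by a test function whose derivatives are large only near the boundary.

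**Lemma 5:** *Let $f\in\mathcal K_\rho$ and $0<\eta<1/2$. There is a smooth $v$, supported in the interior of $\mathcal A$, such that*

$$|v|\lesssim1,\qquad|\nabla v|^2+|\nabla^2v|\lesssim\frac1{\eta\max\{\tau,\eta\}},\qquad\int v(\mu-f)\ge c_1\|f-\mu\|_1-C\eta\log\frac1\eta,$$

*where $c_1>0$ depends only on $d,\rho,\Lambda$.*

*Proof:* Log-concave functions are $(-1)$-concave, so we may assume $\rho<0$. We first prove a local claim, in which the functions need not integrate to one. Let $B$ be a unit ball with $\Lambda^{-1}\le\mu\le\Lambda$ on $5B$. For a small constant $s_0$ and every $s\le s_0$, there is $v$ supported in $5B$ with

$$|v|\le1,\qquad|\nabla v|^2+|\nabla^2v|\lesssim s^{-2},\qquad\int v(\mu-f)\ge c\int_B(\mu-f)_+-Cs^2.\tag{13}$$

If $|\kappa_{s_0}*(\mu-f)(y)|\ge1/(2\Lambda)$ for some $y\in4B$, take $v=\pm\kappa_{s_0}(\cdot-y)/\|\kappa_{s_0}\|_\infty$. This works because $\int_B(\mu-f)_+\lesssim1$.

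Otherwise, every ball of radius $s_0$ centered in $4B$ contains a point where $f\ge1/(2\Lambda)$ and a point where $f\le2\Lambda$. The convex set $\{f\ge1/(2\Lambda)\}$ then contains $3B$. So $f^\rho$ is convex and bounded on $3B$, and Lipschitz on $2B$ with a constant independent of $s_0$. The points of the second kind now force $f^\rho\ge c$ on $\frac32B$, once $s_0$ is small.

It follows that the Hessian of $f$ is a measure of mass at most $C$ on $\frac32B$. The same is true of $\mu$. Since $\kappa$ is even, convolution with $\kappa_s$ changes either function by $O(s^2)$ in $L^1(B)$. Thus $v=\kappa_s*\mathbf 1_{B\cap\{\mu>f\}}$ satisfies (13).

Now take a Whitney cover of the interior of $\mathcal A$ by balls $B_j$ with centers $x_j$ and radii $t_j=\tau(x_j)/10$, such that the balls $5B_j$ have bounded overlap. Discard those with $t_j<\eta/s_0^2$. By (3), they cover a set of volume $O(\eta)$. On each remaining ball apply the rescaled claim with $s^2=\eta/t_j$, and add the resulting functions.

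The derivative bounds follow from bounded overlap. By (3), the errors sum to $C\eta\sum_jt_j^{d-1}\lesssim\eta\log(1/\eta)$. Finally, $\int(\mu-f)_+=\|f-\mu\|_1/2$. □

**Theorem 6:** *Let $d\ge2$ and $\mu\in\mathcal P$. With probability at least $1-CN^{-2}$, every $f\in\mathcal K_\rho$ satisfies*

$$\|f-\mu\|_1\lesssim\delta_NL^7+\varepsilon^{-2}\mathcal D(f)_+.$$

*In particular, $\mathbb E\|\hat f-\mu\|_1\lesssim\delta_NL^7$. On the same event, the 1-Wasserstein distance from $\hat f$ to $\mu$ is at most $C\delta_N^{3/2}L^{10}$.*

*Proof:* Take $v$ from Lemma 5 with $\eta=C_1\varepsilon$, and set $g:=16\varepsilon^2v/c_1$. If $C_1$ is large, then $|\nabla g|\le\varepsilon$. Moreover

$$|\nabla g|^2+\varepsilon^2D_g\lesssim\varepsilon^3/\max\{\tau,\varepsilon\},$$

whose integral over $\mathcal A$ is $O(\varepsilon^3L)$ by (3). Since $g$ is supported in the interior of $\mathcal A$, we have $\int g\,df^\flat=\int gf$. Lemma 4 now gives

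$$16\varepsilon^2\|f-\mu\|_1\le\mathcal D(f)/2+15\varepsilon^2\|f-\mu\|_1+C\varepsilon^3L.$$

This is the first claim. The second follows from $\mathcal D(\hat f)\le1/N\le\varepsilon^3$.

For the third, Lemma 4 with $g=0$ gives $W_0(\hat f,\hat f^\flat)\lesssim\varepsilon^3L$. Let $\zeta$ be 1-Lipschitz and put $\bar\zeta:=\kappa_{\sqrt\varepsilon}*\zeta$. Lemma 4 with $g=\varepsilon^{3/2}\bar\zeta$ gives $\int\bar\zeta\,d(\mu-\hat f^\flat)\lesssim\varepsilon^{3/2}L$. Replacing $\bar\zeta$ by $\zeta$ costs at most $\sqrt\varepsilon\,\|\hat f-\mu\|_1\lesssim\varepsilon^{3/2}L$. Take the supremum over $\zeta$. □

**Remark 1:** The proof uses neither convexity of the problem (1) nor uniqueness of its solution. Any feasible density whose objective exceeds that of $\mu$ by $O(\delta_N^3)$ has the same rates. The last claim also shows that, for $d\ge3$, projection improves polynomially on the 1-Wasserstein rate $N^{-1/d}$ of the empirical measure.

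We next show that the term $N^{-1/d}$ is a real feature of the estimator. By sharpening a thin boundary layer of $\mu$, a feasible density can reduce the cost of transport to the discrete sample.

**Theorem 7:** *Let $d\ge5$. For each large $N$ there is $\mu\in\mathcal P$, concave on $[0,1]^d$, such that with probability at least $1-CN^{-2}$ every choice of $\hat f$ satisfies $\|\hat f-\mu\|_1\gtrsim N^{-1/d}L^{-8d-1}$.*

*Proof:* Put $s:=4m$. On $[0,1]^d$, let

$$\mu(x)\propto2-\Big(1-\frac{x_1}{2s}\Big)_+^2,\qquad u(x):=-s^2\Big(1-\frac{x_1}s\Big)_+^5.$$

Let $f_\lambda$ be the image of $\mu$ under $\mathrm{id}+\lambda\nabla u$. In the variable $t=x_1/s$, this map is $t\mapsto t+5\lambda(1-t)_+^4$. The unnormalized profile of $f_\lambda$ is thus unchanged for $t\ge1$. On $(5\lambda,2)$ it is $C^2$, with second derivative $-1/2+O(\lambda)$. So for $0<\lambda\le c$, the density $f_\lambda$ is concave on its support and belongs to $\mathcal K_\rho$.

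With probability at least $1-CN^{-2}$, the event of Lemma 3 holds, at least $cNs$ datapoints have first coordinate at most $s/4$, and $|\int u\,d(\mu_N-\mu)|\le s^2LN^{-1/2}$.

Let $z$ be one of these datapoints. Its cell $S^{-1}(z)$ has mass $1/N$ and lies within distance $m$ of $z$. At least half of that mass must therefore satisfy

$$|y_1-z_1|\ge q:=c/(Nm^{d-1}),$$

where the subscript denotes the first coordinate. The cell lies in $\{x_1\le s/2\}$, where $\partial_1^2u\le-2$. Since $u$ is concave everywhere, Taylor's formula gives

$$\int\nabla u\cdot(S-\mathrm{id})\,\mu\ge\int u\,d(\mu_N-\mu)+csq^2\gtrsim sq^2.$$

Also $\int|\nabla u|^2\mu\lesssim s^3$. Coupling $y+\lambda\nabla u(y)$ with $S(y)$ shows that $\mathcal D(f_\lambda)\le-c\lambda sq^2+C\lambda^2s^3$. Taking $\lambda$ to be a small multiple of $q^2/s^2$, we find

$$\mathcal D(\hat f)\le-cq^4/s+1/N\le-cN^{-3/d}L^{6-8d}.$$

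On the other hand, (4), (12) and the last claim of Lemma 3 give

$$\mathcal D(\hat f)\ge2\int\varphi\,d(\hat f^\flat-\mu)\ge-CN^{-2/d}L^7\|\hat f-\mu\|_1.$$

Comparing the two bounds proves the theorem. □

## 4 The Univariate Estimator

On the line, the error in the transport cost is dominated by large scales, and comparison with $\mu$ alone loses too much. We use first order conditions instead.

Let $-1<\rho\le0$ and $\beta:=1/(1+\rho)\ge1$. If $f$ has quantile function $Z$, the derivative of $(f\circ Z)^{1+\rho}$ is $(1+\rho)(f^{\rho-1}f')\circ Z$. Thus $f\in\mathcal K_\rho$ exactly when $Z'=p^{-\beta}$ for a positive concave $p$. Let $\mathcal C\subset L^2(0,1)$ consist of these functions and the constants.

The cone $\mathcal C$ is convex, because $(p_0^{-\beta}+p_1^{-\beta})^{-1/\beta}$ is concave and increasing in $(p_0,p_1)$. It is closed, because a sequence of positive concave functions has a subsequence converging locally uniformly to such a function, to $0$, or to $\infty$. Since $W_0$ is the squared $L^2$ distance between quantile functions, $\hat f$ has quantile function $\hat Q=\Pi Q_N$. Here $Q_N$ is the empirical quantile function and $\Pi$ is the 1-Lipschitz projection onto $\mathcal C$. For $\rho=0$ this is the formulation of Matsuda and Wong (2026).

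Let $Q$ be the quantile function of $\mu$, so $Q'=p^{-\beta}$ with $p\asymp1$ concave. The next lemma shows that $\Pi$ is also stable at $Q$ in the variation norm. It is a nonlinear analogue of the stability of spline projections (Crouzeix and Thomée, 1987). Our description of the knots follows the approach of Groeneboom, Jongbloed, and Wellner (2001).

**Lemma 8:** *Let $\xi$ be 1-Lipschitz with $\|\xi\|_\infty\le c$, and put $\tilde Q:=\Pi(Q+\xi)$. Then*

$$\tilde Q'\asymp1,\qquad\|\tilde Q'-Q'\|_1\lesssim\|\xi'\|_1,\qquad\|\tilde Q-Q\|_\infty\lesssim\|\xi'\|_1+\|\xi\|_\infty.$$

*Proof:* To begin with, let $\tilde Q$ be the projection onto $\{Z\in\mathcal C:Z'\le A\}$, with $A$ large. We will bound $\tilde Q'$ independently of $A$. The extra constraint is then slack. Since elements with bounded derivative are dense in $\mathcal C$, this identifies $\tilde Q$ with $\Pi(Q+\xi)$.

*First order conditions.* We have $\|\tilde Q-Q\|_2\le c$, so $\tilde Q$ is not constant. Write $\tilde Q'=g^{-\beta}$, with $g$ concave and continuous on $[0,1]$. Concavity gives $g\le2g(1/2)$, and $g\ge g(1/2)/2$ on $[1/4,3/4]$. The $L^2$ bound therefore forces $g(1/2)\asymp1$. Define

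$$R:=Q+\xi-\tilde Q,\qquad T(t):=\int_0^tR,\qquad\Omega:=g^{-\beta-1}.$$

Let $H$ solve $H''=-T\Omega$ with $H(0)=H(1)=0$.

Optimality under translations gives $T(1)=0$. Optimality under a feasible perturbation $g+s\chi$ gives $\int T\Omega\chi\le0$. Taking $\chi$ to be a tent function shows that $H\le0$. Removing part of the measure $-g''$, while keeping $g(0)$ and $g(1)$ fixed, shows that $H=0$ on its support. Taking $\chi=1-t$ gives $H'(0)\le0$, with equality if $\tilde Q'(0)<A$. The same holds at $1$ by symmetry.

Call the zeros of $H$ *knots*, and the intervals of their complement *cells*. Then $g$ is affine on each cell. At each interior knot, $H'=0$ and $T\ge0$.

*The bound on $\tilde Q'$.* The maximum of $\tilde Q'$ is attained at an endpoint, say $0$. Choose a constant $A_0$ exceeding both $\sup Q'+1$ and $\tilde Q'(1/2)$, and suppose that $\tilde Q'(0)>A_0$. Let $t_0$ be the first point where $\tilde Q'=A_0$. Then $R$ is strictly decreasing on $[0,t_0]$.

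If $b>0$ is a knot with $H'(b)=0$, then

$$\int_0^bT\Omega\,t\,dt=0,\qquad\int_0^bT\Omega\le0.\tag{14}$$

Hence $\int_0^bT\Omega\,(t-t_1)\,dt\ge0$ for every $t_1\in[0,b]$. Since $T$ is not identically zero, it cannot be nonnegative on $[0,t_1]$ and nonpositive on $[t_1,b]$.

As $T$ is strictly concave on $[0,t_0]$, this excludes knots in $(0,t_0]$. Let $b>t_0$ be the first positive knot. Then $g$ is affine and increasing on $[0,b]$, with $g(b)\asymp1$, and $H'(b)=0$ even if $b=1$. The excluded sign pattern also forces $R$ to vanish somewhere in $[t_0,b]$. Since $|R'|\lesssim1$ there, $|R(b)|\lesssim b$. Consequently $T(t)\ge t(\int_t^b\tilde Q'-Cb)$ on $[0,b]$, and (14) gives

$$0\ge\int_0^1s\Big(\int_s^1g(bs')^{-\beta}ds'-C\Big)g(bs)^{-\beta-1}ds.$$

Here $g(bs)\asymp g(0)+s$. Because $\beta\ge1$, the right side tends to $+\infty$ as $g(0)\to0$. Thus $g\asymp1$, as claimed.

We now have $H=H'=0$ and $T\ge0$ at all knots. Since $H\le0$ and $T(0)=T(1)=0$, we also have $R(0)\ge0\ge R(1)$. Differentiating at density points shows that $R'=0$ almost everywhere on the set of knots.

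*An estimate on every cell.* For a cell $J=(a,b)$, put

$$\nu_J:=\int_J|\xi'|,\qquad V_J:=\int_J|R'|,\qquad\bar R:=|J|^{-1}\int_J|R|.$$

On $J$, the function $T\Omega$ is orthogonal to affine functions. So $T$ has two zeros in $J$ and $R$ has one, which gives $\sup_J|T|\le|J|\bar R\le|J|V_J$. Also

$$R'=\xi'-\lambda D,\qquad D:=p-g,\qquad\lambda:=\beta\int_0^1(g+sD)^{-\beta-1}ds\asymp1,$$

and $D$ is concave on $J$.

We have $\int_JT\Omega\,(\cdot-t)_+=-H(t)\ge0$ for $t\in J$. Hence $\int_JT\Omega\chi\ge0$ for every bounded convex $\chi$. The function $\chi=p^{-\beta}g^{\beta+1}-g$ is convex on $J$, so $\int_JT(R'-\xi')\ge0$. Integration by parts now gives

$$|J|\bar R^2\le\int_JR^2=[TR]_a^b-\int_JTR'\le|J|\bar R\,\big(R(b)_++R(a)_-+\nu_J\big).$$

Suppose $D^*:=\max_{[a,b]}D>0$, and consider the longer side of a maximizer. By concavity, the part of it where $|D|<D^*/3$ is no longer than the part where $D\ge D^*/3$. So on some interval of length $|J|/6$, $D$ has constant sign and $|D|\ge D^*/3$. There $R-\xi$ is monotone with slope at least $cD^*$ in absolute value, whence $|J|D^*\lesssim\bar R+\nu_J$. In all cases, then, $\int_J(R')_-\lesssim\bar R+\nu_J$. Since $V_J=R(b)-R(a)+2\int_J(R')_-$,

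$$V_J\lesssim R(b)_++R(a)_-+\nu_J.\tag{15}$$

In particular, $R(b)_-\lesssim R(a)_-+\nu_J$ and $R(a)_+\lesssim R(b)_++\nu_J$.

*A better estimate on most cells.* Call $J$ *good* if $\operatorname{osc}_Jp+\operatorname{osc}_Jg\le\eta_0$, where $\eta_0$ is a small constant. We claim that on good cells

$$R(b)-R(a)\ge cV_J-C\nu_J.\tag{16}$$

Let $U_\pm(x):=(1-x^2)(1\pm x)$. Every concave $D$ on $[-1,1]$ satisfies

$$\int|D|\lesssim3P-\int D,\qquad P:=\max\Big\{0,\int DU_+,\int DU_-\Big\}.\tag{17}$$

To see this, let $\ell$ be the affine function agreeing with $D$ at $\pm1/\sqrt3$. The function $k:=\frac34(U_++U_-)-1=(1-3x^2)/2$ is orthogonal to $\ell$, and $(D-\ell)k\ge0$. Also $|D-\ell|$ is concave between the two points and increases outward beyond them. Therefore

$$\int|D-\ell|\lesssim\int Dk\le\Theta:=\tfrac32P-\int D.$$

Each of $\int\ell U_\pm$ is then at most $C(P+\Theta)$, while their sum $\frac43\int\ell$ is at least $-C\Theta$. These two integrals determine $\ell$, so $\int|\ell|\lesssim P+\Theta$. This proves (17).

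Transfer $U_\pm$ affinely to $J$. Integrating by parts twice gives

$$\int_JR'U_\pm=T(a)U_\pm'(a)-T(b)U_\pm'(b)+\int_JTU_\pm''\ge-C\eta_0V_J.$$

Here the boundary terms are nonnegative, $\int_JT\Omega U_\pm''=0$, and $\operatorname{osc}_J\Omega\lesssim\eta_0$. We also have $\int_J|R'+\lambda(a)D|\lesssim\nu_J+\eta_0V_J$. Applying (17) to $\lambda(a)D$ yields

$$V_J\le C\big(R(b)-R(a)\big)+C'(\nu_J+\eta_0V_J),$$

which proves (16) for small $\eta_0$.

*Summation.* Both $p$ and $g$ have total variation at most $C$, so at most $C$ cells are not good. By addition, (16) holds on any interval between knots that contains only good cells. Start from $R(0)\ge0$ and move to the right, using (16) on these intervals and (15) on the other cells. This gives $R_-\lesssim\|\xi'\|_1$ at every knot. Starting from $R(1)\le0$ gives the same bound for $R_+$.

Summing (15) and (16) now gives $\|R'\|_1\lesssim\|\xi'\|_1$. Since $\int R=0$, the same bound holds for $\|R\|_\infty$. □

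**Theorem 9:** *Let $d=1$, $-1<\rho\le0$ and $\mu\in\mathcal P$. Then $\mathbb E\|\hat f-\mu\|_1\lesssim N^{-2/5}L$.*

*Proof:* Put $\eta:=N^{-2/5}$, and divide $[0,1]$ into equal intervals $I$ of length $r\asymp\eta^{1/2}$. Write $Q_N(t)=Q(t+G(t))$, where $t+G(t)$ is the empirical quantile function of a uniform sample. Bernstein's inequality for interval counts gives, with probability at least $1-CN^{-2}$,

$$\|G\|_\infty\lesssim(L/N)^{1/2},\qquad\max_I\operatorname{osc}_IG\lesssim(rL/N)^{1/2}.$$

If $I^*$ is the union of $I$ and its neighbors, it follows that

$$\operatorname{osc}_I(Q_N-Q)\lesssim(rL/N)^{1/2}+(L/N)^{1/2}\operatorname{osc}_{I^*}Q',\qquad\sum_I\operatorname{osc}_{I^*}Q'\lesssim1.$$

Let $\xi$ interpolate $Q_N-Q$ linearly on this grid. Then $\xi$ satisfies the assumptions of Lemma 8, and

$$\|\xi'\|_1+\|\xi\|_\infty\lesssim\eta L^{1/2},\qquad\|\hat Q-\tilde Q\|_2\le\|Q_N-Q-\xi\|_2\lesssim\eta^{3/2}L^{1/2}.$$

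Let $\tilde f$ be the density with quantile function $\tilde Q$. Since $\mu(Q)Q'=1$ and $\mu$ has bounded variation, Lemma 8 gives

$$\|\tilde f-\mu\|_1=2\int_0^1\big(1-\mu(\tilde Q)\tilde Q'\big)_+\lesssim\|\tilde Q'-Q'\|_1+\|\tilde Q-Q\|_\infty\lesssim\eta L^{1/2}.$$

Take $v$ from Lemma 5 with $f=\hat f$. Integrating the bound on $v'$ gives, for all $x,y\in\mathbb R$,

$$|v(x)-v(y)|\lesssim|x-y|\,\big(\eta\max\{\tau(x),\eta\}\big)^{-1/2}.$$

Since $\tilde Q'\asymp1$, the Cauchy–Schwarz inequality yields

$$\int v(\tilde f-\hat f)=\int_0^1\big(v(\tilde Q)-v(\hat Q)\big)\lesssim(L/\eta)^{1/2}\|\hat Q-\tilde Q\|_2\lesssim\eta L.$$

Thus $\int v(\mu-\hat f)\lesssim\eta L$, and Lemma 5 completes the proof. □

## 5 Conclusion

Theorems 6, 7 and 9, together with the appendix, prove (2). In dimensions one to four, a $\rho$-concavity constraint makes the unregularized transport estimator minimax optimal in $L^1$, up to logarithms. In higher dimensions the discreteness of the sample can reward a distortion of the density in a boundary layer of width about $N^{-1/d}$, and this determines the worst-case rate.

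The logarithmic exponents have not been optimized. The proofs do not cover population densities that tend to zero, such as the Gaussian, or the case $\rho\le-1$ on the line. They also give no algorithm for solving (1) when $d\ge2$.

## Appendix: The Minimax Rate

For completeness, we give the standard argument that the minimax $L^1$ risk over $\mathcal P$ is of order $N^{-2/(d+4)}$.

For the lower bound, start from the density proportional to $2-|x|^2/d$ on $[0,1]^d$. Divide the cube into subcubes of side $r\asymp N^{-1/(d+4)}$. On each, add $\pm cr^2$ times a rescaled smooth function with compact support and mean zero. All the resulting densities are concave on the cube and belong to $\mathcal P$. Changing one sign gives squared Hellinger distance $O(r^{d+4})$ and $L^1$ distance of order $r^{d+2}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $cr^2$.

For the upper bound we may assume $\rho<0$, and one observation locates $\mathcal A$ within a ball of radius $\Lambda$. Associate with $\mu$ the convex set

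$$\{(x,y):x\in\mathcal A,\ \mu(x)^\rho\le y\le2\Lambda^{-\rho}\}\subset\mathbb R^{d+1}.$$

The $L^1$ distance between two densities is at most $C$ times the volume of the symmetric difference of their sets. That volume is at most $C$ times their Hausdorff distance. By Bronshtein (1976), the convex subsets of a fixed ball in $\mathbb R^{d+1}$ have Hausdorff $\eta$-entropy $O(\eta^{-d/2})$. The minimum distance estimator of Yatracos (1985) on an $\eta$-net therefore has risk $O(\eta+(\eta^{-d/2}/N)^{1/2})$. Take $\eta=N^{-2/(d+4)}$.
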